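\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\def\PUN{\mathcal{PU}_n}
\def\UN{\mathcal{U}_n}
\def\calC{\mathcal{C}}
\def\calR{\mathcal{R}}
\def\RGV{\mathcal{R}_{\rm GV}}
\def\RH{\mathcal{R}_{\rm H}}
\def\Rbar{\overline{\mathcal{R}}}
\def\rmH{{\rm H}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\hh{\mathfrak{h}}

\begin{document}

\title{Packing Bounds in the Projective Unitary Group Beyond the Hamming and Spherical Linear Programming Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codebooks in the projective unitary group $\PUN$, of dimension $D=n^2-1$, under the phase invariant chordal distance. For every fixed minimum distance $\delta\in(0,1)$ and all large $n$, we show that no codebook exceeds the Gilbert--Varshamov bound by more than a factor $(2e/\pi)^{D/2}$. In this regime our explicit bound improves the kissing radius Hamming bound of Yadav, Bayanifar and Tirkkonen by a factor of at least $2^{n^2/2}$. It is also exponentially smaller than the optimum of Delsarte's linear program on the ambient sphere. For $\delta$ below an absolute constant, we express the largest cardinality through the optimal sphere packing density of $\RR^D$, up to a factor $\exp(O(D\sqrt\delta))$ that is uniform in $n$. We also correct the known upper bound on the kissing radius, and replace it by one that is sharp as $n\to\infty$.
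\end{abstract}

\begin{IEEEkeywords}
Projective unitary group, Hamming bound, Gilbert--Varshamov bound, kissing radius, sphere packing, classical--quantum channels.
\end{IEEEkeywords}

\section{Introduction}

A quantum gate on an $n$-level system is a unitary matrix whose global phase cannot be observed. A finite gate library is therefore a codebook in the projective unitary group $\PUN$. Approximation errors are often measured by a phase invariant chordal distance~\cite{Fowler}, and a basic question is how many gates can be kept at pairwise distance at least $\delta$.

In~\cite{YBT}, Yadav, Bayanifar and Tirkkonen compute the measure of small balls in $\PUN$ and obtain Gilbert--Varshamov (GV) and Hamming bounds. They strengthen the latter with the kissing radius. For small $\delta$, their two bounds differ by about $2^D$, where $D=n^2-1$. Related volume bounds for the unitary group appear in~\cite{HR,Wei,Pitaval}. In~\cite{Szarek}, metric entropies of homogeneous spaces are estimated up to a factor exponential in the dimension.

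Linear programming bounds for unitary codes are developed in~\cite{CD,RS}, and are evaluated there in low degree or for small $n$. The asymptotic bounds for Grassmann and Stiefel manifolds in~\cite{Bachoc,BBL} keep the rank fixed. For growing $n$, one may instead regard unitary matrices as points of a sphere in $\RR^{2n^2}$. The Kabatiansky--Levenshtein bound~\cite{KL} for spherical codes was recently improved in~\cite{OAI}, and the exact exponent of Delsarte's spherical program was then found in~\cite{Salmon}. In~\cite{AG}, improved bounds for binary codes are derived from classical--quantum channels. In Euclidean space, the Cohn--Elkies density bound equals $(e/2\pi)^{D/2+o(D)}$~\cite{OAI}, and the true density is exponentially smaller~\cite{Zub}. The spherical embedding doubles the dimension, so it loses much of the strength of these results.

In this paper we work on the group itself. Our main result, Theorem~\ref{thm:main}, is an explicit upper bound on the rate of codebooks as $n\to\infty$. At every fixed $\delta\in(0,1)$, it lies strictly below both the bound of~\cite{YBT} and the optimal spherical linear programming bound. It implies that, for fixed $\delta$ and all large $n$, the largest cardinality $A(n,\delta)$ satisfies
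\begin{equation}\label{eq:headline}
\frac{1}{\mu(B(\delta))}\le A(n,\delta)\le\frac{(2e/\pi)^{D/2}}{\mu(B(\delta))}.
\end{equation}
Here $\mu(B(\delta))$ is the Haar measure of a ball, and $(2e/\pi)^{1/2}<2^{0.396}$. For small $\delta$, Theorem~\ref{thm:small} reduces the problem in both directions, and uniformly in $n$, to Euclidean sphere packing. Along the way, Theorem~\ref{thm:kiss} gives the sharp dimension-free range of the kissing radius.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:geo} collects distance and volume estimates. Section~\ref{sec:min} treats the kissing radius and proves the main bound. Section~\ref{sec:small} deals with small distances. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{The Projective Unitary Group}

Let $\UN$ be the unitary group, $n\ge2$, and let $\PUN$ be its quotient by scalars. We write $\mu$ for Haar probability measure on either group. For $n\times n$ matrices put $\tr=\frac1n\Tr$ and $|X|=\|X\|_F/\sqrt{2n}$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The chordal distance is
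\[
d(U,V)=\min_\theta|U-e^{i\theta}V|=\sqrt{1-|\tr U^\rmH V|}.
\]
Let $B(R)$ be the closed ball of radius $R$ about the identity. By~\cite[Cor.~2]{YBT}, $\mu(B(R))\sim c_nR^D$ as $R\to0$ with $n$ fixed, where
\[
c_n=\frac{(2\pi)^{-(n-1)/2}\,n^{n^2/2}}{\Gamma(D/2+1)}\prod_{k=1}^{n-1}k!.
\]
The Frobenius volume of $\UN$ is $V_n=(2\pi)^{n(n+1)/2}/\prod_{k<n}k!$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac{\ln c_n}{n^2}\to\frac{\ln2}{2}-\frac14,\quad
\frac{\ln V_n}{n^2}=\frac12\ln\frac{2\pi}{n}+\frac34+o(1).
\end{equation}
The letter $C$ denotes absolute constants.

\subsection{Packing Problems}

Let $A(n,\delta)$ be the largest size of a codebook in $\PUN$ with minimum distance at least $\delta$. Throughout,
\[
s=1-\delta^2,\qquad \calR(\delta)=\limsup_{n\to\infty}n^{-2}\ln A(n,\delta).
\]
The GV bound and the refined Hamming bound of~\cite[Cor.~3]{YBT} are
\begin{equation}\label{eq:YBT}
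\frac1{\mu(B(\delta))}\le A(n,\delta)\le\frac1{\mu(B(\underline\varrho))},
\end{equation}
where $\underline\varrho^2=1-\sqrt{(1+s)/2}$.

Choosing representatives turns a codebook into a set $\calC\subset\UN$ with
\begin{equation}\label{eq:code}
\re\tr U^\rmH V\le s\quad\text{for distinct }U,V\in\calC.
\end{equation}
This is a spherical code in $\RR^{2n^2}$. Hence $\calR(\delta)\le2F_{\rm S}(s)$, where $F_{\rm S}$ is the exponent per dimension of Delsarte's spherical program. By~\cite[Thm.~1.1]{Salmon}, with $s=(K-E)/(\kappa K)$ and $0<\kappa<1$,
\begin{equation}\label{eq:FS}
F_{\rm S}=\frac12+\frac12\ln\frac K\pi+\frac{\ln\kappa}4+\frac{K((1+\kappa^2)K'-2E')}{2\pi}.
\end{equation}
Here $K,E$ are the complete elliptic integrals of modulus $\kappa$, and $K',E'$ are those of modulus $\kappa'=\sqrt{1-\kappa^2}$. In particular, $F_{\rm S}(1/2)=0.2749\ldots$

\section{Geometry of the Projective Unitary Group}\label{sec:geo}

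\subsection{Distances in Exponential Coordinates}

Let $\hh$ be the space of traceless Hermitian matrices, and let $\mathcal E(H)\in\PUN$ be the class of $e^{iH}$. Normalize Lebesgue measure $m$ on $\hh$ by $m\{|H|\le R\}=c_nR^D$. If $H$ has eigenvalues $\theta_j$, the Jacobian of $\mathcal E$ from $m$ to $\mu$ has the standard form
\begin{equation}\label{eq:jac}
\prod_{j<k}\Big(\frac{\sin((\theta_j-\theta_k)/2)}{(\theta_j-\theta_k)/2}\Big)^2\le1 .
\end{equation}
For Hermitian $H,H'$ with eigenpairs $(\theta_j,e_j)$ and $(\theta_k',e_k')$,
\[
\|f(H)-f(H')\|_F^2=\sum_{j,k}|f(\theta_j)-f(\theta'_k)|^2|\langle e_j,e_k'\rangle|^2.
\]
Upper and lower Lipschitz bounds thus pass from scalars to matrices.

\begin{lemma}\label{lem:lip}
Let $H,H'\in\hh$ and $\ell=|H-H'|$. Then $d(\mathcal E(H),\mathcal E(H'))\le\ell$. If $\|H\|,\|H'\|\le\eta\le1$, then
\[
d(\mathcal E(H),\mathcal E(H'))^2\ge(1-5\eta^2)\ell^2.
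\]
\end{lemma}
\begin{IEEEproof}
The first claim holds because $e^{ix}$ is $1$-Lipschitz. Put $z=\tr e^{-iH}e^{iH'}$. Then $1-\re z=|e^{iH}-e^{iH'}|^2\ge\ell^2\cos^2\eta$. Since $H,H'$ are traceless,
\begin{align*}
z-1={}&\tr[(e^{-iH}-I)(e^{iH'}-e^{iH})]\\
&+\tr[(e^{iH'}-iH')-(e^{iH}-iH)].
\end{align*}
We have $|\tr X|\le\sqrt2|X|$, and $e^{ix}-ix$ is $\eta$-Lipschitz on $[-\eta,\eta]$. So each term has modulus at most $\sqrt2\eta\ell$. Finally,
\[
1-|z|\ge\tfrac12(1-|z|^2)=1-\re z-\tfrac12|z-1|^2,
\]
which is at least $(\cos^2\eta-4\eta^2)\ell^2$.
\end{IEEEproof}

\subsection{Volume of Metric Balls}

The exponent of a ball follows from the Gross--Witten formula~\cite{GW}, proved in~\cite{Joh}. It states that $n^{-2}\ln\int e^{bn\re\Tr U}d\mu$ tends to $b^2/4$ for $|b|\le1$, and to $|b|-\frac34-\frac12\ln|b|$ otherwise.

\begin{lemma}\label{lem:GV}
For $0<\delta<1$, $-n^{-2}\ln\mu(B(\delta))$ tends to
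\[
\RGV(\delta)=\begin{cases}\frac14-\frac12\ln(2\delta^2),&\delta^2\le\frac12,\\ s^2,&\delta^2\ge\frac12.\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
The Gross--Witten limit is differentiable in $b$, and its Legendre transform at $s$ is $\RGV(\delta)$. By the G\"artner--Ellis theorem, this is the decay exponent of $p(s)=\mu\{\re\tr U\ge s\}$. Phase invariance gives $p(s)\le\mu(B(\delta))\le q\,p(s\cos(\pi/q))$ for integers $q\ge3$. Let $n\to\infty$ and then $q\to\infty$.
\end{IEEEproof}

The upper bound in \eqref{eq:YBT} therefore has exponent
\[
\RH(\delta)=\frac14+\frac12\ln\frac{1+\sqrt{(1+s)/2}}{1-s}.
\]
We also need an estimate that is uniform in both $n$ and the radius.

\begin{lemma}\label{lem:ball}
For $n\ge2$ and $0<R\le1$, we have $\mu(B(R))\le c_nR^De^{CDR}$.
\end{lemma}
\begin{IEEEproof}
Represent a point of $B(R)$ by $e^{iH}$ with nonnegative trace, where $H$ has eigenvalues $\theta_j\in[-\pi,\pi]$. Then $\sum\sin\theta_j=0$ and $\frac1n\sum(1-\cos\theta_j)\le R^2$. On $[-\pi,\pi]$,
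\[
|\theta-\sin\theta|\le C(1-\cos\theta),\quad \arsinh^2\theta\le2(1-\cos\theta).
\]
The second inequality follows from $2\arcsin(b/2)\le b+(\pi-2)b^3/8\le\sinh b$ on $[0,2]$. Thus $|\tr H|\le CR^2$ and $|\arsinh H|\le R$. Subtracting $(\tr H)I$ shows that $B(R)\subset\mathcal E(\Omega)$, where
\[
\Omega=\{H\in\hh:|\arsinh H|\le R'\},\quad R'=R+CR^2.
\]
By \eqref{eq:jac}, $\mu(B(R))\le m(\Omega)$.

Let $\Psi(H)$ be the traceless part of $\arsinh H$, and let $b_j$ be the eigenvalues of $\arsinh H$. The derivative of $\Psi$ is the compression to $\hh$ of a positive operator with the $n^2$ eigenvalues
\[
\frac{b_j-b_k}{\sinh b_j-\sinh b_k}\in\big[e^{-(b_j^2+b_k^2)/2},\,1\big].
\]
The derivative is positive definite everywhere, so $\Psi$ is injective on $\hh$. By interlacing, its determinant on $\Omega$ is at least $e^{-n\sum b_j^2}\ge e^{-2n^2R'^2}$. As $\Psi(\Omega)$ lies in the ball of radius $R'$, we get $m(\Omega)\le c_nR'^De^{2n^2R'^2}$.
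\end{IEEEproof}

\subsection{A Volume-Expanding Chart}

\begin{lemma}\label{lem:chart}
On Hermitian matrices with $\|X\|<2$, the map $X\mapsto\exp(2i\arcsin(X/2))\in\UN$ is injective. Its Jacobian with respect to the Frobenius volumes is at least $1$.
\end{lemma}
\begin{IEEEproof}
The scalar function is injective, hence so is the matrix function. Write the eigenvalues of $X$ as $2\sin(\theta_j/2)$ with $|\theta_j|<\pi$, and put $\tau_j=\tan(\theta_j/4)$. In an eigenbasis, the derivative multiplies entry $(j,k)$ by a divided difference of modulus
\[
\frac{\cos((\theta_j-\theta_k)/4)}{\cos((\theta_j+\theta_k)/4)}=\frac{1+\tau_j\tau_k}{1-\tau_j\tau_k}.
\]
The Jacobian is the product over all ordered pairs. Its logarithm is $\sum_{l\text{ odd}}\frac2l(\sum_j\tau_j^l)^2\ge0$.
\end{IEEEproof}

\section{Minimum-Distance Bounds on $\PUN$}\label{sec:min}

\subsection{Kissing Radius Bounds}

The kissing radius $\varrho$ of a codebook is the supremum of the radii for which the balls about its codewords are disjoint. The lower bound $\varrho\ge\underline\varrho$ is stated in~\cite[Thm.~2]{YBT}, together with the upper bound $\varrho^2\le1-\sqrt{(1+s^2)/2}$. The latter fails in general. For $\{I,{\rm diag}(1,e^{2\pi i/3},e^{4\pi i/3})\}$ we have $s=0$, and \eqref{eq:kiss} below gives $\varrho^2=1/3>1-1/\sqrt2$. This does not affect \eqref{eq:YBT}.

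\begin{theorem}\label{thm:kiss}
Let a codebook in $\PUN$ have minimum distance exactly $\delta\in(0,1]$. Define $\alpha\in(0,\pi/2]$ by $s=(1-\sin\alpha)\cos\alpha/(\alpha+\cos\alpha)$. Then
\[
1-\sqrt{\frac{1+s}2}\le\varrho^2\le1-\frac1{\alpha+\cos\alpha}.
\]
The lower bound is attained for even $n$. The upper bound is approached as $n\to\infty$ by pairs whose distance tends to $\delta$.
\end{theorem}
\begin{IEEEproof}
The expression for $s$ decreases from $1$ to $0$, so $\alpha$ is well defined. The kissing radius is a minimum over pairs, and the lower bound increases with $\delta$. It thus suffices to treat $\{I,V\}$ with $V={\rm diag}(e^{2i\beta_j})$ and $\tr V=s$. We claim that
\begin{equation}\label{eq:kiss}
1-\varrho^2=m_*:=\max_\theta\frac1n\sum_j|\cos(\beta_j-\theta)|.
\end{equation}
For unitary $M$ we have
\[
|\tr M|+|\tr V^\rmH M|\le\max_\theta\tfrac1n\|I+e^{2i\theta}V^\rmH\|_1=2m_*.
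\]
Conversely, take a maximizing $\theta$ and $M={\rm diag}(\pm e^{i(\beta_j-\theta)})$, with signs that make the real parts nonnegative. Then $|\tr V^\rmH M|=|\tr M|\ge m_*$. This proves \eqref{eq:kiss}.

Cauchy--Schwarz gives $m_*^2\le(1+s)/2$. Equality holds when the $\beta_j$ are split evenly between $\pm\frac12\arccos s$.

For the other bound, put $p=\sin\alpha$ and
\[
G(\beta)=\max\{p+\cos^2\beta,\ (1+p)|\cos\beta|\}.
\]
The distribution $G+G''$ on $\RR/\pi\mathbb Z$ is a nonnegative measure. Indeed, it vanishes where $|\cos\beta|>p$, equals $p+2-3\cos^2\beta\ge0$ where $|\cos\beta|<p$, and has nonnegative atoms at the corners. Since $|\cos|+|\cos|''$ is an atom of mass $2$ at $\pi/2$, we get $G(\beta)=\int|\cos(\beta-\theta)|\,d\omega(\theta)$ with $\omega\ge0$ of mass
\begin{align*}
\int_0^{\pi/2}G&=\tfrac12\big[(2+p)\cos\alpha+(2p+1)\alpha\big]\\
&=(\alpha+\cos\alpha)\big(p+\tfrac{1+s}2\big).
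\end{align*}
As $\frac1n\sum G(\beta_j)\ge p+\frac{1+s}2$, it follows that $m_*\ge1/(\alpha+\cos\alpha)$.

For sharpness, let $\nu$ have an atom of mass $\cos\alpha$ at $0$ and density $\frac12$ on $|\beta-\pi/2|\le\alpha$. Its mass is $\alpha+\cos\alpha$, and $\int e^{2i\beta}d\nu=(1-p)\cos\alpha$. The integral $\int|\cos(\beta-\theta)|d\nu$ equals $1$ for $|\theta|\le\alpha$, and $\cos(|\theta|-\alpha)$ for $\alpha\le|\theta|\le\pi/2$. Now let the empirical distribution of the $\beta_j$ converge to the normalization of $\nu$.
\end{IEEEproof}

Since $\underline\varrho$ is attained, no larger radius depending only on $\delta$ guarantees disjoint balls. We therefore turn to another method.

\subsection{A Channel Bound}

Let $\rho(U)$, $U\in\UN$, be an integrable family of positive semidefinite matrices of a fixed size, with $\sigma=\int\rho\,d\mu$ invertible and of trace one. Define
\[
\lambda(\rho)=\iint\re\tr(U^\rmH V)\,k(U,V)\,d\mu(U)\,d\mu(V),
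\]
where $k(U,V)=\Tr(\rho(U)\sigma^{-1/2}\rho(V)\sigma^{-1/2})$.

The next lemma adapts the pretty good measurement criterion of Alrabiah and Guruswami~\cite{AG} to the group. We allow $\Tr\rho(U)$ to vary with $U$. This builds in the restriction to a small region that is familiar from the Bassalygo--Elias argument.

\begin{lemma}\label{lem:channel}
Suppose that $0\le\rho'(U)\le T$ for all $U$, and that $\int\|\rho-\rho'\|_1d\mu\le\eta$. If $\lambda(\rho)>s+\eta$, then every $\calC$ satisfying \eqref{eq:code} has
\[
|\calC|\le\frac{\Tr T}{\lambda(\rho)-s-\eta}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\calC=\{U_i\}$ and let $g$ be Haar distributed. Put $\rho_i=\rho(gU_i)/|\calC|$ and $S=\sum\rho_i$, so that $\EE S=\sigma$. Taking inverses on the range of $S$, set $M_i=S^{-1/2}\rho_iS^{-1/2}$, and let
\[
Q=\sum_{i,j}\re\tr(U_i^\rmH U_j)\Tr(\rho_iM_j).
\]
The weights $\Tr(\rho_iM_j)$ are nonnegative and sum to $\Tr S$. Hence $Q\le s\Tr S+\sum_i\Tr(\rho_iM_i)$. Replace $\rho$ by $\rho'$ in the first factor of each $\Tr(\rho_iM_i)$, and use $\sum M_i\le I$. This gives
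\begin{equation}\label{eq:Qup}
\EE Q\le s+\eta+\Tr T/|\calC|.
\end{equation}

Choose real linear coordinates $u_a$ with $\sum_au_a(U)u_a(V)=\re\tr U^\rmH V$. Put $Y_a=\sum_iu_a(gU_i)\rho_i$ and $X_a=\EE Y_a=\int u_a\rho\,d\mu$. Then
\[
Q=\sum_a\Tr[(Y_aS^{-1/2})^2],\quad\lambda(\rho)=\sum_a\Tr[(X_a\sigma^{-1/2})^2].
\]
Let $Z_a=\sigma^{-1/2}X_a\sigma^{-1/2}$. The matrix $Y_a$ is supported on the range of $S$, so expanding $\|S^{-1/4}Y_aS^{-1/4}-S^{1/4}Z_aS^{1/4}\|_F^2\ge0$ yields
\[
\Tr[(Y_aS^{-1/2})^2]\ge2\Tr(Y_aZ_a)-\Tr[(Z_aS^{1/2})^2].
\]
By the Wigner--Yanase theorem~\cite{WY}, $\Tr[(ZS^{1/2})^2]$ is concave in $S\ge0$ for Hermitian $Z$. The right side therefore has mean at least
\[
2\Tr(X_aZ_a)-\Tr[(Z_a\sigma^{1/2})^2]=\Tr[(X_a\sigma^{-1/2})^2].
\]
Thus $\EE Q\ge\lambda(\rho)$, and \eqref{eq:Qup} completes the proof.
\end{IEEEproof}

\subsection{Bounds from Gaussian Matrices}

Let $\mathsf S$ denote von Neumann entropy. For $\nu\ge1$ put
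\begin{align}
h(\nu)&=\tfrac{\nu+1}2\ln\tfrac{\nu+1}2-\tfrac{\nu-1}2\ln\tfrac{\nu-1}2\nonumber\\
&=\ln\frac{e\nu}2-\sum_{j\ge1}\frac{\nu^{-2j}}{2j(2j+1)},\label{eq:h}
\end{align}
and let $r(t)=\frac12h(\sec(\pi t/2))$ for $0<t<1$.

The following scalar channel recasts the interlacing construction for spherical codes in~\cite[Ch.~2]{OAI}. The bosonic viewpoint and the role of the arcsine law are discussed in~\cite{Salmon}. We include a proof of the form that we need.

\begin{lemma}\label{lem:gauss}
Let $x$ be standard Gaussian, $0<t<1$ and $\epsilon>0$. There are finite-dimensional density matrices $\rho_x$, with $\sigma=\EE\rho_x$ invertible, such that
\[
\Tr[(\EE[x\rho_x]\,\sigma^{-1/2})^2]\ge t,\quad
\mathsf S(\sigma)-\EE\,\mathsf S(\rho_x)\le r(t)+\epsilon.
\]
\end{lemma}
\begin{IEEEproof}
We first work on $L^2(\RR^k)$. Let $\gamma_k$ be the standard Gaussian density, and let $J>I$ be a real symmetric $k\times k$ matrix. Let $\sigma_J$ have kernel
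\[
\gamma_k\big(\tfrac{q+q'}2\big)\exp\big(-\tfrac18(q-q')^TJ(q-q')\big).
\]
For $k=1$ and $J=\nu^2$, Mehler's formula shows that the eigenvalues are $(1-z)z^j$, $j\ge0$, with $z=\frac{\nu-1}{\nu+1}$. The entropy is $h(\nu)$. In the Hermite eigenbasis, multiplication by $q$ joins only consecutive levels $j,j+1$, with entry $\sqrt{(j+1)/\nu}$. Hence $\Tr[(q\sigma_J^{1/2})^2]=\sqrt{1-\nu^{-2}}$. For general $k$, diagonalizing $J$ gives $\mathsf S(\sigma_J)=\Tr h(\sqrt J)$ and
\[
t_J:=\Tr[(q_1\sigma_J^{1/2})^2]=\langle e_1,(I-J^{-1})^{1/2}e_1\rangle.
\]

Let $L_x:L^2(\RR^k)\to L^2(\RR^{k-1})$ have kernel $\gamma_1(x)^{-1/2}\sigma_J^{1/2}((x,u),q)$, and put $\rho_x=L_x^*L_x$. Then $\EE\rho_x=\sigma_J$ and $\EE[x\rho_x]=\sigma_J^{1/2}q_1\sigma_J^{1/2}$. Also $L_xL_x^*=\sigma_{J'}$, where $J'$ is $J$ without its first row and column. So $\rho_x$ is a state, and the two quantities in the lemma are $t_J$ and
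\[
\chi_J=\Tr h(\sqrt J)-\Tr h(\sqrt{J'}).
\]

Fix $y>0$, and put $\phi(u)=1+y\cos^2u$ and $u_l=l\pi/(4k)$. Choose $J$ with eigenvalues $\phi(u_{2j-1})$, $1\le j\le k$, such that $e_1$ has squared overlap $1/k$ with each eigenvector. The characteristic polynomial of $J'$ is then proportional to the derivative of that of $J$, which is a rescaled Chebyshev polynomial. Thus $J'$ has eigenvalues $\phi(u_{2j})$, $1\le j<k$. The function $g=h(\sqrt\phi)$ is $C^1$ on $[0,\pi/2]$ and vanishes at $\pi/2$. As $k\to\infty$,
\begin{align*}
\chi_J&=\sum_{j=1}^k\big(g(u_{2j-1})-g(u_{2j})\big)\to\tfrac12h(\sqrt{1+y}),\\
t_J&\to\frac2\pi\int_0^{\pi/2}\!\!\sqrt{1-1/\phi}\,du=\frac2\pi\arccos\frac1{\sqrt{1+y}}.
\end{align*}
Take $\sqrt{1+y}$ slightly above $\sec(\pi t/2)$ and $k$ large. Then $t_J>t$ and $\chi_J\le r(t)+\epsilon$.

Finally, replace $\rho_x$ by $\Pi\rho_x\Pi\oplus\Tr((I-\Pi)\rho_x)$, where $\Pi$ is a finite-rank spectral projection of $\sigma_J$. By data processing, the entropy difference does not increase. The first quantity is at least $\|\Pi\sigma_J^{1/4}q_1\sigma_J^{1/4}\Pi\|_F^2$, which tends to $t_J$ as $\Pi\uparrow I$.
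\end{IEEEproof}

We now carry $n^2$ copies of this channel to $\UN$. For $0<v\le1$ and $|\xi|\le2/\sqrt v$ let
\[
f_v(\xi)=e^{2i\arcsin(\sqrt v\xi/2)}=1-\frac{v\xi^2}2+i\sqrt v\,\xi\sqrt{1-\frac{v\xi^2}4},
\]
and put $f_v=-1$ elsewhere. Let $P_k(2\cos u)=\sin((k+1)u)/\sin u$. These polynomials are orthonormal for the semicircle law ${\rm sc}$ on $[-2,2]$. Define
\[
a_k(v)=\Big|\int f_vP_k\,d{\rm sc}\Big|^2,\qquad\Lambda_v(t)=\sum_{k\ge0}a_k(v)t^k.
\]

\begin{proposition}\label{prop:gauss}
If $0<v,t<1$ and $\Lambda_v(t)>s$, then
\[
\calR(\delta)\le\tfrac14-\tfrac12\ln v+r(t).
\]
\end{proposition}
\begin{IEEEproof}
Fix $\epsilon>0$ and the channel of Lemma~\ref{lem:gauss}. Let $N=n^2$, let $\mathbf x\in\RR^N$ be standard Gaussian, and put $\rho_{\mathbf x}=\bigotimes_a\rho_{x_a}$. Use the standard Frobenius-orthonormal basis $(E_a)$ of Hermitian matrices to form $X=n^{-1/2}\sum x_aE_a$. This is a GUE matrix, and $\|X\|\to2$ in probability~\cite{AGZ}. Hence the event
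\[
\Omega=\{\sqrt v\|X\|<2,\ \textstyle\sum x_a^2\ge(1-\epsilon)N\}
\]
has probability tending to one.

\emph{The family on the group.} By Lemma~\ref{lem:chart}, $F(\mathbf x)=f_v(X)$ is injective on $\Omega$. The image of the Gaussian measure on $\Omega$ has a density $p$ with respect to $\mu$, and
\[
p\le L:=V_n\Big(\frac n{2\pi v}\Big)^{N/2}e^{-(1-\epsilon)N/2}.
\]
By \eqref{eq:stirling}, $N^{-1}\ln L\to\frac14-\frac12\ln v+\frac\epsilon2$. Put
\[
\rho(U)=p(U)\rho_{F^{-1}(U)}+\EE[\rho_{\mathbf x}1_{\Omega^c}],
\]
where the first term is zero outside $F(\Omega)$. This family has mean $\sigma^{\otimes N}$.

\emph{The correlation.} The density $\Tr(\rho_x\sigma^{-1/2}\rho_y\sigma^{-1/2})\gamma_1(x)\gamma_1(y)$ defines a law on $\RR^2$ with standard Gaussian marginals and covariance $t'\ge t$. Let $(\mathbf x,\mathbf y)$ consist of $N$ independent such pairs, with associated matrices $X,Y$. Since $\int U\,d\mu=0$, the constant term of $\rho$ contributes nothing to $\lambda(\rho)$. Thus
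\[
\lambda(\rho)=\EE\re\tr\big(f_v(X)^\rmH f_v(Y)\big)+o(1).
\]
In Wigner's expansion of a mixed moment of $X,Y$, only walks that traverse each edge of a tree twice survive as $n\to\infty$~\cite{AGZ}. Their weights depend only on the covariances. The limit is therefore that of a standard semicircular pair with covariance $t'$. For such a pair, the free Mehler formula~\cite{Biane} gives
\[
\lim_{n\to\infty}\EE\tr\big(P_j(X)P_k(Y)\big)=t'^k\,1_{j=k}.
\]
Approximate $f_v$ by polynomials $P$ in $L^2({\rm sc})$. By Wigner's theorem, $\EE\tr|f_v-P|^2(X)\to\int|f_v-P|^2d{\rm sc}$, and likewise for $Y$. Cauchy--Schwarz now gives $\lambda(\rho)\to\Lambda_v(t')\ge\Lambda_v(t)>s$.

\emph{The dominating matrix.} This is the usual typical subspace argument~\cite{Winter}. Put $S_1=\mathsf S(\sigma)$ and $S_0=\EE\,\mathsf S(\rho_x)$. Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes N}$ that are at least $e^{-N(S_1+\epsilon)}$, so that $\Tr\Pi\le e^{N(S_1+\epsilon)}$. Let $\tilde\rho_{\mathbf x}$ be the part of $\rho_{\mathbf x}$ with eigenvalues at most $e^{-N(S_0-\epsilon)}$. By the law of large numbers, $\Tr(\Pi\sigma^{\otimes N})\to1$ and $\EE\Tr\tilde\rho_{\mathbf x}\to1$. Also
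\[
\|\rho_{\mathbf x}-\Pi\rho_{\mathbf x}\Pi\|_1\le2\sqrt{1-\Tr(\Pi\rho_{\mathbf x})}.
\]
Hence $\EE\|\rho_{\mathbf x}-\Pi\tilde\rho_{\mathbf x}\Pi\|_1\to0$. Apply Lemma~\ref{lem:channel} with
\[
\rho'(U)=p(U)\Pi\tilde\rho_{F^{-1}(U)}\Pi,\qquad T=Le^{-N(S_0-\epsilon)}\Pi.
\]
Here $\eta\to0$ and $\Tr T\le Le^{N(r(t)+3\epsilon)}$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{Bounds from Young Diagrams}

At large distances we use characters of $\UN$. The argument follows the spectral method behind~\cite{KL,Bachoc}, with a test function built from two Plancherel distributed partitions.

\begin{proposition}\label{prop:young}
If $0<s<1/2$, then $\calR(\delta)\le\frac{s^2}2\ln\frac{4e}{s^2}$.
\end{proposition}
\begin{IEEEproof}
Let $\psi=\sum_\tau w_\tau\chi_\tau$ be a finite sum of distinct irreducible characters of dimensions $d_\tau$, with $w_\tau>0$ and $\sum w_\tau^2=1$. The matrix coefficients of these representations span a subspace of $L^2(\UN)$ of dimension $\sum d_\tau^2$. On it, let $\rho(U)$ project onto $\psi(U^\rmH\,\cdot)$. By Schur orthogonality, $\sigma$ acts on the $\tau$-component as $(w_\tau/d_\tau)^2$, and $k(U,V)=|\psi(V^\rmH U)|^2$. Lemma~\ref{lem:channel} with $T=I$ gives
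\begin{equation}\label{eq:char}
|\calC|\le\frac{\sum d_\tau^2}{\lambda-s},\qquad\lambda=\int\re\tr U\,|\psi(U)|^2d\mu,
\end{equation}
provided that $\lambda>s$.

For a partition $\alpha$ of $j$, let $f^\alpha$ be its number of standard tableaux. Let $c(\alpha)$ be the sum of the contents (column minus row) of its boxes. Under the Plancherel law $(f^\alpha)^2/j!$, the number of rows divided by $\sqrt j$ tends to $2$ in probability~\cite{VK}. Moreover $\EE c(\alpha)^2=\binom j2$, because $c(\alpha)$ is the eigenvalue of the sum of all transpositions on the $\alpha$-component of the regular representation.

Fix $b$ with $s<2\sqrt b<1/2$, and an integer $l$ with $2\sqrt b\,(1-1/l)>s$. For the $l$ consecutive integers $j$ starting at $\lceil bn^2\rceil$, let $\mathcal P_j$ be the set of partitions of $j$ with at most $n/2$ rows and $c(\alpha)\le n^{5/2}$. Each $\mathcal P_j$ has Plancherel probability $1-o(1)$. On these sets put $u(\alpha)=f^\alpha/\sqrt{Zj!}$, where $Z\le l$ makes $\sum u^2=1$.

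For two such partitions let $[\alpha,\beta]$ be the highest weight $(\alpha_1,\alpha_2,\ldots,-\beta_2,-\beta_1)$, padded with zeros in the middle. Distinct pairs give distinct weights. Take $w_{[\alpha,\beta]}=u(\alpha)u(\beta)$.

By Pieri's rule, $\chi_\tau(U)\Tr U$ is the sum of the characters whose highest weights arise by raising one entry of $\tau$ by one. This includes adding a box to $\alpha$ and removing one from $\beta$. Writing $\alpha\nearrow\alpha'$ for the addition of a box, we get
\[
\lambda\ge\frac2n\sum_{\alpha\nearrow\alpha'}u(\alpha)u(\alpha').
\]
By the branching rule, $f^\alpha f^{\alpha'}/(j+1)!$ is a probability law on all pairs $\alpha\nearrow\alpha'$ of sizes $j,j+1$, and it has Plancherel marginals. Each of the $l-1$ pairs of consecutive sizes thus contributes $(1-o(1))\sqrt{j+1}/Z$ to the sum. So $\liminf\lambda\ge2\sqrt b\,(1-1/l)>s$.

For $\alpha\in\mathcal P_j$, the hook-content formula gives
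\[
d_\alpha=\frac{f^\alpha}{j!}\prod_{\square\in\alpha}(n+c(\square))\le\frac{f^\alpha n^j}{j!}e^{n^{3/2}}.
\]
Hence $\sum_{\alpha\in\mathcal P_j}d_\alpha^2\le e^{2n^{3/2}}n^{2j}/j!=e^{n^2b\ln(e/b)+o(n^2)}$. The representation $[\alpha,\beta]$ occurs in the tensor product of $\alpha$ with the dual of $\beta$, so $d_{[\alpha,\beta]}\le d_\alpha d_\beta$. Now \eqref{eq:char} gives $\calR(\delta)\le2b\ln(e/b)$. Let $b\downarrow s^2/4$.
\end{IEEEproof}

\subsection{The Packing Bound}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ we have $\calR(\delta)\le\Rbar(\delta)$, where
\[
\Rbar(\delta)=\begin{cases}
\ln\dfrac1\delta+\dfrac34-\dfrac{\ln\pi}2-\dfrac{\delta^2}{30},&\delta^2\le\frac12,\\[2mm]
\dfrac{s^2}2\ln\dfrac{4e}{s^2},&\delta^2>\frac12.
\end{cases}
\]
In both ranges,
\begin{equation}\label{eq:gap}
\Rbar(\delta)\le\RGV(\delta)+\frac12\ln\frac{2e}\pi-\frac{\delta^2}{30}.
\end{equation}
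In particular, \eqref{eq:headline} holds for all $n\ge n_0(\delta)$.
\end{theorem}
\begin{IEEEproof}
For $\delta^2>1/2$ the bound is Proposition~\ref{prop:young}. In this range $\Rbar-\RGV=\frac{s^2}2\ln\frac4{es^2}$ increases with $s$. It is thus at most $\frac18\ln\frac{16}e<0.222$, while $\frac12\ln\frac{2e}\pi-\frac1{30}>0.24$.

For $\delta^2\le1/2$, \eqref{eq:gap} is an equality, and we use Proposition~\ref{prop:gauss}. The real part of $f_v$ on $[-2,2]$ is $1-\frac v2-\frac v2P_2$, and the imaginary part is odd. Since $|f_v|=1$,
\[
a_0=(1-\tfrac v2)^2,\quad a_2=\tfrac{v^2}4,\quad\sum_{k\text{ odd}}a_k=v-\tfrac{v^2}2,
\]
and the other $a_k$ vanish. The nonconstant Taylor coefficients of $\sqrt{1-z}$ are negative, and $\int\xi^jP_k\,d{\rm sc}\ge0$ for all $j,k$. Hence $a_k(v)\le v^3a_k(1)$ for odd $k\ge3$. The substitution $\xi=2\cos u$ gives, for odd $k$,
\[
a_k(1)=\Big(\frac{16(k+1)}{\pi(k-2)k(k+2)(k+4)}\Big)^2.
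\]
This is at most $37/(k+1)^6$ for $k\ge7$. Separating $k=3$, $k=5$ and $k\ge7$, we find
\[
\sum_{k\text{ odd}}(k-1)a_k(1)<0.0753+0.0042+0.0023<\tfrac1{12}.
\]
Put $t=1-\varepsilon$. Using $1-t^k\le k\varepsilon$ for odd $k$, we obtain
\begin{equation}\label{eq:Lam}
1-\Lambda_v(t)<v\varepsilon\Big(1-\frac{v\varepsilon}4+\frac{v^2}{12}\Big).
\end{equation}

Choose $w\in(0,0.54)$ with $w-w^2/8=\delta^2$. Set $\varepsilon=\sqrt{2w/3}<0.6$ and $v=3\varepsilon/2<0.9$. Then $v\varepsilon=w$, and the right side of \eqref{eq:Lam} equals $\delta^2$. So Proposition~\ref{prop:gauss} applies. With $\varphi=\pi\varepsilon/2$, the series \eqref{eq:h} gives
\begin{align*}
2(\calR-\RGV)\le{}&\ln\frac{2e}\pi+\ln\Big(1-\frac w8\Big)\\
&+\ln\frac\varphi{\sin\varphi}-\frac{\sin^2\varphi}6-\frac{\sin^4\varphi}{20}.
\end{align*}
Here $\varphi^2=\pi^2w/6<0.89$. Therefore $\sin^2\varphi\ge\varphi^2-\varphi^4/3\ge0.7\varphi^2$, and
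\[
\ln\frac\varphi{\sin\varphi}=\sum_{j\ge1}\frac{\zeta(2j)}j\Big(\frac\varphi\pi\Big)^{2j}\le\frac{\varphi^2}6+\frac{\varphi^4}{160}.
\]
The three terms involving $\varphi$ sum to at most $(\frac1{160}+\frac1{18}-\frac{0.49}{20})\varphi^4<0.055w$. Since $\ln(1-w/8)\le-w/8$ and $w\ge\delta^2$, we conclude that $2(\calR-\RGV)\le\ln\frac{2e}\pi-\frac{\delta^2}{15}$.

The last assertion follows from \eqref{eq:gap} and Lemma~\ref{lem:GV}.
\end{IEEEproof}

The proof uses only \eqref{eq:code}. The rate bound thus also holds for codes in $\UN$ with the distance $|U-V|$.

\begin{corollary}\label{cor:compare}
For every $\delta\in(0,1)$,
\[
\Rbar(\delta)<\RH(\delta)-\tfrac12\ln2,\qquad\Rbar(\delta)<2F_{\rm S}(s).
\]
\end{corollary}
\begin{IEEEproof}
For $s\ge1/2$, we have $\RH-\RGV\ge\frac12\ln(2+\sqrt3)>0.65$, and \eqref{eq:gap} applies. For $s<1/2$, we have $\RH>0.517+s/2+s^2/4$ and $\Rbar\le0.944s$. In both cases $\RH-\Rbar>0.35>\frac12\ln2$.

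For the second claim, Legendre's relation turns \eqref{eq:FS} into
\[
F_{\rm S}=\frac12\ln\frac K\pi+\frac{\ln\kappa}4+\frac{K'}{K}\cdot\frac{K^2(1+\kappa^2-2\kappa s)}{2\pi}.
\]
The standard differentiation formulas read
\begin{gather*}
\frac{dK}{d\kappa}=\frac{K(\kappa-s)}{\kappa'^2},\qquad
\frac{d}{d\kappa}\frac{K'}K=-\frac\pi{2\kappa\kappa'^2K^2},\\
\frac{ds}{d\kappa}=\frac{(1-\kappa s)(\kappa-s)}{\kappa\kappa'^2}.
\end{gather*}
On substituting them, the terms without $K'$ cancel, and
\[
dF_{\rm S}/ds=\kappa KK'/\pi.
\]
Write $K=\frac\pi2\sum_je_j\kappa^{2j}$, where $e_0=1$ and $e_j>0$. Then $K-E=\frac\pi2\sum_j\frac{2j+1}{2j+2}e_j\kappa^{2j+2}$. Comparing coefficients gives $\kappa/2<s<\kappa$, so $s$ increases with $\kappa$. It also gives $\kappa^2K^2>\pi(K-E)$, that is, $\kappa K>\pi s$. With the classical bound $K'\ge\ln(4/\kappa)$, we obtain $dF_{\rm S}/ds>s\ln(2/s)$. Since $F_{\rm S}\ge0$, integration gives $2F_{\rm S}>\frac{s^2}2\ln\frac{4e}{s^2}$. This settles $s<1/2$.

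Next, $\kappa K(1-s)=E-(1-\kappa)K$ has $\kappa$-derivative $E/(1+\kappa)>0$, and it exceeds $\pi/4$ at $s=1/2$. As $K'\ge\pi/2$, it follows for $s\ge1/2$ that
\[
2\frac{dF_{\rm S}}{ds}\ge\kappa K>\frac1{2(1-s)}=\frac{d\RGV}{ds}.
\]
So $2F_{\rm S}-\RGV\ge2F_{\rm S}(\frac12)-\frac14>0.29>\frac12\ln\frac{2e}\pi$ in this range, and \eqref{eq:gap} completes the proof.
\end{IEEEproof}

\section{Codebooks with Small Minimum Distance}\label{sec:small}

Let $\Delta_D$ be the optimal sphere packing density of $\RR^D$. On a fixed manifold, it is known that $\Delta_D$ governs packings as $\delta\to0$~\cite{BHS}. We prove a version for $\PUN$ whose error per dimension does not depend on $n$. Local codes are glued together by random ball carving, a device from metric partitioning~\cite{CKR}.

\begin{lemma}\label{lem:glue}
In a compact group with a bi-invariant metric, let $P\subset B(R)$ have minimum distance at least $\delta$. Then the group contains a code of minimum distance at least $\delta$ and size at least $|P|/\mu(B(R+\delta))$.
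\end{lemma}
\begin{IEEEproof}
Draw independent Haar elements $g_1,g_2,\ldots$ For $p\in P$, keep $g_ip$ if its distance from every $g_j$ with $j<i$ exceeds $R+\delta$. The kept points are $\delta$-separated. Their expected number is $|P|\sum_{i\ge1}(1-\mu(B(R+\delta)))^{i-1}$.
\end{IEEEproof}

\begin{theorem}\label{thm:small}
There are absolute constants $C,\delta_0>0$ such that, for all $n\ge2$ and $0<\delta\le\delta_0$,
\[
e^{-CD\sqrt\delta}\le\frac{A(n,\delta)\,c_n(\delta/2)^D}{\Delta_D}\le e^{CD\sqrt\delta}.
\]
\end{theorem}
\begin{IEEEproof}
Put $R=\sqrt\delta$, $\eta=\delta^{1/4}$ and
\[
\mathcal Q=\{H\in\hh:|H|\le R,\ \|H\|\le\eta\}.
\]
The traceless part $G$ of a GUE matrix satisfies $\EE\|G\|^2\le C\,\EE|G|^2$. Its direction is uniform and independent of $|G|$. So a uniform point $H$ of the ball $|H|\le R$ has $\EE\|H\|^2\le CR^2$. Markov's inequality gives
\begin{equation}\label{eq:Q}
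m(\mathcal Q)\ge(1-C\sqrt\delta)c_nR^D.
\end{equation}
For small $\delta_0$, Lemma~\ref{lem:lip} shows that $\mathcal E$ is injective on $\mathcal Q$. By \eqref{eq:jac} and \eqref{eq:Q}, $\mu(\mathcal E(\mathcal Q))\ge c_nR^De^{-CD\sqrt\delta}$.

For the upper bound, some translate of an optimal codebook has at least $A(n,\delta)\mu(\mathcal E(\mathcal Q))$ points in $\mathcal E(\mathcal Q)$. By Lemma~\ref{lem:lip}, their preimages form a $\delta$-separated set $P\subset\mathcal Q$. Apply Lemma~\ref{lem:glue} to $P$ in a large flat torus of dimension $D$. The result is a periodic packing, so
\[
|P|\,(\delta/2)^D/(R+\delta)^D\le\Delta_D.
\]
Since $(1+\delta/R)^D\le e^{D\sqrt\delta}$, the upper bound follows.

For the lower bound, put $\delta'=\delta/\sqrt{1-5\eta^2}$. Averaging over translates of packings with density approaching $\Delta_D$ gives a $\delta'$-separated subset of $\mathcal Q$ of size at least $\Delta_Dm(\mathcal Q)/(c_n(\delta'/2)^D)$. By Lemma~\ref{lem:lip}, its image is $\delta$-separated and lies in $B(R)$. Lemma~\ref{lem:glue} gives
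\[
A(n,\delta)\ge\frac{\Delta_D\,m(\mathcal Q)}{c_n(\delta'/2)^D\,\mu(B(R+\delta))}.
\]
Now use \eqref{eq:Q} and Lemma~\ref{lem:ball}.
\end{IEEEproof}

\begin{corollary}
Let $\Gamma_*=\ln2+\limsup_{N\to\infty}N^{-1}\ln\Delta_N$. As $\delta\to0$,
\[
\calR(\delta)=\RGV(\delta)+\Gamma_*+O(\sqrt\delta).
\]
\end{corollary}
\begin{IEEEproof}
Taking the product of a packing with a cubic lattice gives $\Delta_{N+j}\ge\Delta_Ne^{-o(N)}$ for $0\le j=O(\sqrt N)$. The upper limit is thus unchanged when $N$ is restricted to the values $n^2-1$. Apply Theorem~\ref{thm:small} and \eqref{eq:stirling}.
\end{IEEEproof}

By~\cite[Thm.~1]{Zub}, $\Gamma_*<\frac12\ln\frac{2e}\pi$. For sufficiently small $\delta$, the corollary therefore lowers the constant in \eqref{eq:gap} further. Conversely, any improvement of the limiting constant for $\PUN$ would improve the Euclidean sphere packing exponent.

\section{Numerical Comparison}\label{sec:num}

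Table~\ref{tab} evaluates the closed formulas, with the values of $F_{\rm S}$ taken from~\cite{Salmon}. The gain over the better of the two earlier upper bounds is largest at small and moderate distances. As $\delta\to1$, $\Rbar$ and $2F_{\rm S}$ share their leading term, and the gain is of lower order.

\begin{table}[h]
\centering
\caption{Rate bounds in nats per dimension as $n\to\infty$}\label{tab}
\begin{tabular}{c|cccc}
$\delta^2$ & $\RGV$ & $\Rbar$ (Thm.~\ref{thm:main}) & $\RH$ \cite{YBT} & $2F_{\rm S}$ \cite{Salmon}\\ \hline
0.10 & 1.0547 & 1.3256 & 1.7415 & 2.1579\\
0.25 & 0.5966 & 0.8624 & 1.2733 & 1.2416\\
0.50 & 0.2500 & 0.5075 & 0.9085 & 0.5498\\
0.75 & 0.0625 & 0.1612 & 0.6851 & 0.1674\\
0.90 & 0.0100 & 0.0350 & 0.5801 & 0.0352
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For each fixed $\delta\in(0,1)$ and large $n$, the GV bound in $\PUN$ is tight within a factor $(2e/\pi)^{D/2}$. The underlying rate bound is strictly stronger than the kissing radius Hamming bound and the spherical linear programming bound. For small $\delta$, the packing problem is equivalent to Euclidean sphere packing up to an error $O(\sqrt\delta)$ per dimension, uniformly in $n$. We also found the sharp dimension-free range of the kissing radius. The exact value of $\calR(\delta)$ remains open, and we do not claim that $\Rbar$ is the optimum of the linear program on the group.

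\end{document}
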